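# RANDOM EDGE can be hardly better than a random guess on abstract cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much RANDOM EDGE, started at a uniformly random vertex of the $n$-dimensional cube, improves on its starting point in a given number of steps. For abstract objective functions we determine the answer up to a constant factor. There is a constant $c>0$ such that for $1\le t\le 2^{cn}$, the expected fraction of the vertices overtaken in $t$ steps is $\Theta(\min(t,\sqrt{n\log n})/n)$ in the worst case. So the first $\sqrt{n\log n}$ steps always achieve something, while exponentially many further steps may gain only a constant factor more. In particular, there is an abstract objective function for which, after $2^{cn}$ steps, the algorithm is in the better half of the cube with probability only $\frac12+o(1)$.

## 1 Introduction

The simplex method works by gradual improvement. If it is interrupted, it holds a feasible solution better than all those it has seen before. Lower bounds for pivot rules usually say only that the *optimum* is reached late. They leave open the possibility that the algorithm quickly leaves almost all vertices behind, and then spends its time among the very best ones. We study whether this is so for RANDOM EDGE, the rule that moves to a uniformly random improving neighbor.

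**Abstract objective functions.** An *abstract objective function* (AOF) on the cube is an injective function $f\colon\{0,1\}^n\to\mathbf R$ whose restriction to every face has exactly one local minimum. The notion goes back to Williamson Hoke [19] and Kalai [13]. Directing each edge towards its endpoint of smaller value gives an *acyclic unique-sink orientation* (AUSO), that is, an acyclic orientation with exactly one sink in every face. Conversely, every injective function that decreases along the edges of an AUSO is an AOF. A generic linear function on a polytope combinatorially equivalent to the cube is an example; such AOFs are called *realizable*.

**Bounds on the running time.** Matoušek and Szabó [14] constructed AUSOs on which RANDOM EDGE, started at a random vertex, needs $\exp(\Omega(n^{1/3}))$ steps with high probability. Hansen and Zwick [10] improved the lower bound to $2^{\Omega(\sqrt{n\log n})}$, and Friedmann, Hansen, and Zwick [6] obtained a superpolynomial bound for actual linear programs. Hansen, Paterson, and Zwick [9] proved that the expected number of steps on an AUSO is $O(1.8^n)$.

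Other randomized algorithms find the sink with an expected number of $e^{O(\sqrt n)}$ vertex queries [7, 11]. Baligács, Disser, and Mosis [2] recently showed that every algorithm that sees only the orientation needs $n^{\Omega(\log n)}$ queries, even to find a vertex of outdegree at most $n^\theta$ for a fixed $\theta<1$.

**Progress.** In all these results the target is an exponentially small part of the cube. Here we consider targets as large as one half of it. Only the order of the values of an AOF is meaningful, so we measure the quality of a vertex by its *rank*
$$r(v)=2^{-n}\,|\{u: f(u)\le f(v)\}|.$$
This is the measure used in the domination analysis of heuristics [8, 1]. Asking what is achieved in a prescribed number of steps is known as fixed-budget analysis [12]. For pivot rules on abstract cubes the question does not seem to have been considered.

Let $v_0$ be a uniformly random vertex, as in [14], and let $v_1,v_2,\dots$ be the vertices visited by RANDOM EDGE. Once the walk reaches the sink, it stays there. Let
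$$G_f(t,\delta)=\Pr[\,r(v_t)\le\delta<r(v_0)\,].$$
This is the amount by which $t$ steps increase the probability of being among the best $\delta$-fraction of the vertices. Its integral over $\delta\in[0,1]$ is $\mathbf E[r(v_0)-r(v_t)]$, the expected fraction of the vertices overtaken. We put
$$\varepsilon(n,t)=\frac{\min(t,\sqrt{n\ln n}\,)}{n}.$$

**Theorem 1** *There are constants $c,C>0$ such that for all sufficiently large $n$ there is an AOF $f$ on the $n$-dimensional cube with the following properties.*

*(i) For all $\delta\in[0,1]$ and all $1\le t\le 2^{cn}$ we have $G_f(t,\delta)\le C\varepsilon(n,t)$.*

*(ii) With probability at least $1-C(\ln n)^{5/2}/\sqrt n$, we have $r(v_t)\ge r(v_0)-3/n$ for all $t\le 2^{cn}$.*

Thus after exponentially many improving steps the rank is still almost uniformly distributed, and its expectation is $\frac12-o(1)$. For comparison, the better of *two* random vertices has expected rank about $\frac13$.

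The bound in (i) is optimal, including the logarithm.

**Theorem 2** *For all sufficiently large $n$, every AOF $f$ on the $n$-dimensional cube, all $\delta\in[\frac14,\frac34]$, and all $t\ge1$, we have $G_f(t,\delta)\ge\varepsilon(n,t)/80$.*

Integrating over $\delta$ gives the following.

**Corollary 3** *Uniformly for $1\le t\le2^{cn}$, the minimum of $\mathbf E[r(v_0)-r(v_t)]$ over all AOFs on the $n$-dimensional cube is $\Theta(\varepsilon(n,t))$.*

**Remarks and further work.**

1. Theorem 1 implies in particular that RANDOM EDGE can need $2^{\Omega(n)}$ steps, with probability $1-o(1)$, to reach the sink. This exceeds the bound of [10]. Our proof gives $c=10^{-7}$, and we have not tried to optimize any constants.

2. The rank depends on $f$ and not only on the orientation, and Theorem 1 chooses both. In terms of the orientation alone, the possible sets $\{v:r(v)\le\delta\}$ are the sets that no edge leaves. We prove Theorem 2 in this form.

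3. We do not claim that our AOFs are realizable. It would be interesting to know whether, on realizable AOFs, RANDOM EDGE overtakes a constant fraction of the vertices in polynomially many steps. We also do not know whether some other pivot rule does so on all AOFs.

## 2 Preliminaries and a simpler construction

After some preliminaries we describe a simple orientation that keeps the walk out of the better half of the cube for a limited time. It shows where the quantity $\sqrt{n\log n}$ comes from, and it is one of the two building blocks in the proof of Theorem 1. Both building blocks use an idea of [14]: some coordinates are prevented from settling because their orientation depends on other coordinates that are still moving.

Throughout the paper $n$ is sufficiently large. We often use Hoeffding's inequality: the fraction of successes in $m$ independent trials deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2x^2m}$.

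**Preliminaries on AUSOs.** We identify a vertex with the set of its coordinates that equal 1. At a vertex $v$, coordinate $i$ is *aimed at* $b\in\{0,1\}$ if the edge $\{v,v+e_i\}$ is directed towards the endpoint whose $i$th coordinate is $b$. Addition of vertices is modulo 2. In the *uniform* orientation all coordinates are always aimed at 0.

In any AUSO, every set of coordinates is the set of outgoing directions of exactly one vertex [17]. Hence the indegree of a random vertex has the binomial distribution with parameters $n$ and $\frac12$.

**Lemma 4 (Blowup)** [16, Lemma 3], [14, Lemma 2] *Let $A$ be an AUSO on $\{0,1\}^m$, and for each $u\in\{0,1\}^m$ let $B_u$ be an AUSO on $\{0,1\}^d$. At each vertex $(u,x)$, orient the edges that change $u$ as in $A$ and the edges that change $x$ as in $B_u$. The result is an AUSO on $\{0,1\}^{m+d}$.*

Our second tool reverses many faces of the uniform orientation at once. Let $\Phi\colon\{0,1\}^m\to\mathbf Z$ be *monotone*, meaning that $x\subseteq x'$ implies $\Phi(x)\le\Phi(x')$. For each value $k$ of $\Phi$ let a set $\Delta_k$ of coordinates be given. Let $F(x)$ be the face through $x$ whose set of free coordinates is $\Delta_{\Phi(x)}$. We call $x$ *active* if $\Phi$ is constant on $F(x)$.

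**Lemma 5 (Face reversal)** *At an active vertex $x$, aim the coordinates of $\Delta_{\Phi(x)}$ at 1 and the others at 0. At an inactive vertex, aim all coordinates at 0. This defines an AUSO, and $\Phi$ does not increase along its edges.*

The unique-sink property is an instance of the face replacement of Schurr and Szabó [16]. The function $\Phi$ is there to ensure acyclicity.

**Proof.** If $x$ is active, then every $x'\in F(x)$ is active and has $F(x')=F(x)$. So these *active faces* are pairwise disjoint. The rule directs the edges inside them upwards and all other edges downwards. Hence the orientation is well defined and $\Phi$ never increases.

On a directed cycle, $\Phi$ would have a constant value $k$. Only the coordinates of $\Delta_k$ could increase on the cycle, so only they could change, and the cycle would lie in one face $F(x)$. This face contains an upward edge of the cycle, so it is active. But then all its edges go upwards, which is impossible.

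By acyclicity every face $Q$ has a sink $x$. Let $g$ be the bottom vertex of $Q$. If $x$ is inactive, then $x=g$. If $x$ is active, then $x$ arises from $g$ by adding the free coordinates of $Q$ that lie in $\Delta_{\Phi(x)}$. In this case $g\in F(x)$, so $g$ is active and $\Phi(g)=\Phi(x)$. Thus $g$ determines which case occurs, and in either case it determines $x$. □

**Clocks.** For Theorem 1 we run RANDOM EDGE in continuous time. Each coordinate has a Poisson clock of rate 1. The clocks are independent of each other and of the starting vertex. When a clock rings, its coordinate takes the value at which it was aimed just before. The sequence of distinct vertices visited is a run of RANDOM EDGE. All processes are taken to be right-continuous.

**A simpler construction.** Suppose that the better half of the cube is given by a single coordinate, $y=0$. A walk starting with $y=1$ enters it after about one unit of time, and we would like to delay this.

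To this end we add a large block of coordinates, aimed at 1 as long as $y=1$. After time about $\sqrt{\ln n/n}$ the block has more ones than it has at almost any vertex of the cube. We may put all vertices with such a block into the worse half, since this hardly changes its size. From then on the walk remains in the worse half even if $y$ drops to 0. The excess of ones disappears about as fast as it was built up, but meanwhile it can hold up a second block, which is thus filled for about twice as long. The second block holds up a third one, and so on.

We will need one such device for each of the leading binary digits of the rank. Let
$$w=\lceil\log_2n\rceil,\qquad \sigma=8\sqrt{\ln n/n}.$$
For $1\le i\le w$, the $i$th *latch* consists of a coordinate $y_i$ and blocks $X_{i1},\dots,X_{iw}$, where $|X_{ij}|=\lceil n/(20i^2j^2)\rceil$. All latches together have at most $n/4$ coordinates. For $|X_{ij}|$ trials and deviation $ij\sigma$, Hoeffding's bound is at most $n^{-6}$.

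The block $X_{ij}$ is *heavy* if its fraction of ones is at least $\frac12+ij\sigma$. The coordinate $y_i$ is always aimed at 0. The coordinates of $X_{ij}$ are aimed at 1 if $y_i=1$ or one of $X_{i1},\dots,X_{i,j-1}$ is heavy, and at 0 otherwise. By repeated use of Lemma 4, a latch is an AUSO.

The *output* $b_i$ of the latch is 1 if $y_i=1$ or one of its blocks is heavy, and 0 otherwise. The output is a monotone function, and upward edges start only where it already equals 1. So it never increases along an edge.

Call the index $i$ *early* if the clock of $y_i$ rings in $[0,24i\sigma]$. This has probability at most $24i\sigma$.

**Lemma 6** *Let the $i$th latch start at a random vertex. With probability at least $1-wn^{-6}$ the following holds: if $y_i=1$ at time 0 and $i$ is not early, then $b_i=1$ throughout the time interval $[0,8]$.*

**Proof.** For $0\le j\le w$ let $a_j=24i\sigma(3/2)^j$ and $\tau_j=\ln(1+a_j)$. Then $\tau_0\le24i\sigma$. Since $(3/2)^w\ge n^{0.58}$, we also have $\tau_w\ge8$.

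Call a coordinate of $X_{ij}$ *good* if its clock is silent in $(\tau_{j-1},\tau_j]$ and, in addition, it starts at 1 or its clock rings in $(0,\tau_{j-1}]$. The coordinates are good independently, each with probability
$$\Bigl(1-\tfrac12e^{-\tau_{j-1}}\Bigr)e^{\tau_{j-1}-\tau_j}=\frac12+\frac{a_j}{6(1+a_j)}\ge\frac12+\frac{\min(a_j,1)}{12}\ge\frac12+2ij\sigma.$$
Here we used $(3/2)^j\ge j$ and $24w^2\sigma\le1$. So with probability at least $1-wn^{-6}$, the fraction of good coordinates in $X_{ij}$ is at least $\frac12+ij\sigma$ for every $j$.

Assume this, and assume that $y_i$ starts at 1 and $i$ is not early. We show by induction on $j$ that at all times in $[0,\tau_j]$, either $y_i=1$ or one of the first $j$ blocks is heavy. This is clear for $j=0$. If it holds for $j-1$, then $X_{ij}$ is aimed at 1 during $[0,\tau_{j-1}]$. Hence its good coordinates equal 1 throughout $[\tau_{j-1},\tau_j]$, and it is heavy during this interval. □

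A latch runs down after a short time. Before this happens, we will pass the outputs of all the latches to a device that retains them, approximately, for an exponentially long time.

## 3 The walk on a relay

A relay has exponentially many nearly disjoint sets of coordinates, and it stores the number $k$ by having many ones in the $k$th set. These ones disappear within a constant time. While they last, the next few sets are being filled, so the stored number decreases only at a bounded speed.

Let
$$s=\lfloor n/4800\rfloor,\qquad T=\lceil e^{s/2000}\rceil,\qquad N=10T,\qquad K=2^wN.$$
The *relay* has $1200s\le n/4$ coordinates. They are divided into 60 *zones*, each a copy of $[s]\times[20]$.

We choose $K$ words in $[20]^s$ such that any two agree in at most $0.1s$ positions. This can be done greedily: a random word agrees with a given one in more than $0.1s$ positions with probability at most $e^{-s/200}$, and $K<e^{s/200}$. For $1\le k\le K$ let $S_k$ be the graph of the $k$th word, placed in zone $k \bmod 60$. So $|S_k|=s$, two of the sets share at most $0.1s$ coordinates, and any 60 consecutive sets lie in different zones. For indices $k$ outside $\{1,\dots,K\}$ we put $S_k=\emptyset$. Let
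$$\Delta_k=S_{k-1}\cup S_{k-2}\cup\dots\cup S_{k-30}.$$

The set $S_k$ is *full* at a vertex $x$ if $|x\cap S_k|\ge0.75s$. The vertex $x$ is *light* if $|x\cap S_k|\le0.6s$ for all $k$. Let $\psi(x)$ be the largest index of a full set, or 0 if there is none.

When the relay is *switched off*, it has the uniform orientation. When it is *switched on with input* $\kappa\in\{0,\dots,K\}$, it has the orientation of Lemma 5 for the sets $\Delta_k$ and the monotone function
$$\Phi(x)=\max(\kappa,\psi(x)).$$
If $\Phi(x)=k$, then also $\Phi(x\setminus\Delta_k)=k$, because $S_k\cap\Delta_k=\emptyset$. Therefore:

$(*)$ *A vertex $x$ with $\Phi(x)=k$ is active if no $S_l$ with $l>k$ is full at $x\cup\Delta_k$.*

We call the clocks of the relay *regular* if for every $k$ and every $\tau\in[0,T]$:

- (R1) at most $0.15s$ clocks of $S_k$ ring in $(\tau,\tau+0.1]$, and
- (R2) at most $0.1s$ clocks of $S_k$ are silent in $(\tau,\tau+3]$.

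The next statement is deterministic, so the input and the switching time may depend on anything.

**Proposition 7** *Suppose that the relay starts at a light vertex and that its clocks are regular. Suppose that it is switched off before some time $\theta\le T$ and switched on from time $\theta$ on, with a nonincreasing input that equals $k_0$ throughout $[\theta,\theta+3]$. Then $\Phi\ge k_0-N$ at time $T$.*

First we check that the assumptions on the start and on the clocks are almost always met.

**Lemma 8** *With probability $1-e^{-\Omega(n)}$, a random vertex of the relay is light and the clocks are regular.*

**Proof.** A random vertex fails to be light with probability at most $Ke^{-0.02s}$.

Given $\tau$, let $\tau'=\lfloor100\tau\rfloor/100$. The interval in (R1) is contained in $(\tau',\tau'+0.11]$, where a clock rings with probability at most $0.11$. The interval in (R2) contains $(\tau'+0.01,\tau'+3]$, where a clock is silent with probability $e^{-2.99}<0.06$. So it suffices to exclude $O(KT)=O(ne^{0.001s})$ deviations by $0.04$ or more. Each has probability at most $e^{-0.0032s}$. □

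**Proof of Proposition 7.** Until time $\theta$ no coordinate increases, so $\Phi=k_0$ at time $\theta$. Afterwards $\Phi$ is nonincreasing. Let $\theta_k$ be the first time $\ge\theta$ at which $\Phi\le k$, or $\infty$ if there is none. In particular, $\theta_k=\theta$ for $k\ge k_0$. We call $[\theta_k,\theta_{k-1})$ *stage $k$*.

We prove the following by downward induction, for all $k$ with $1\le k\le k_0$ and $\theta_k\le T$.

(a) Stage $k$ has length at least $0.1$, and at least 3 if $k=k_0$.

(b) Throughout stage $k$ the current vertex is active.

If $k<k_0$, then the period from $\theta_{k+30}$ to $\theta_k$ includes either stage $k_0$ or 30 other stages. So the inductive assumption gives
$$\theta_k-\theta_{k+30}\ge3\qquad\text{for } k<k_0. \tag{1}$$

For $k=k_0$, claim (a) follows from the assumption on the input. Let $k<k_0$. We have $S_k\subseteq\Delta_j$ for $k<j\le k+30$. So by (b) for the earlier stages, $S_k$ is aimed at 1 during $[\theta_{k+30},\theta_k)$. By (1) and (R2), it has at least $0.9s$ ones at time $\theta_k$. By (R1), it is then full throughout $[\theta_k,\theta_k+0.1]$. This proves (a).

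For (b), let $x$ be the vertex at some moment of stage $k$, and let $l>k$. We verify the condition in $(*)$. If $l<k+30$, then $S_l$ is disjoint from $\Delta_k$, and it is not full at $x$ because $\Phi(x)=k$.

Now let $l\ge k+30$, and put $W=S_{k-30}\cup\dots\cup S_{k+29}$. At most one of these 60 sets lies in the zone of $S_l$, and it is not $S_l$ itself. So $|W\cap S_l|\le0.1s$. Moreover, $W$ contains $\Delta_j$ for all $k\le j\le k+30$. Hence the coordinates of $S_l\setminus W$ have been aimed at 0 ever since time $\theta_{k+30}$.

If $k<k_0$, then by (1) and (R2) at most $0.1s$ of these coordinates equal 1. If $k=k_0$, then they have been aimed at 0 since time 0, and at most $0.6s$ of them equal 1 because the start was light. In both cases $|(x\cup\Delta_k)\cap S_l|\le0.7s$, so $S_l$ is not full at $x\cup\Delta_k$. This proves (b).

By (a), at most $10T=N$ stages are completed by time $T$. □

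## 4 The construction

We now prove Theorem 1. The outputs of the latches, read as a binary number, will be fed to a relay. Proposition 7 needs an input that is constant for three units of time, and the probability that *some* latch changes its output during this time is slightly too large for us. But it is very unlikely that two latches do. So we use two relays, switched on at different times.

The $n$ coordinates are divided into the $w$ latches, two relays, and a *timer*. The timer consists of all the remaining coordinates, and there are at least $n/4$ of them. At a given vertex let
$$y=\sum_{i=1}^w2^{w-i}y_i,\qquad b=\sum_{i=1}^w2^{w-i}b_i,$$
and let $x^1,x^2$ be the positions of the two relays. The edges are oriented as follows.

- The timer has the uniform orientation, and each latch is oriented as in Section 2.
- The first relay is always switched on, with input $Nb$.
- The second relay is switched on, with input $Nb$, if the fraction of ones in the timer is at most $1/200$. Otherwise it is switched off.

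We define the *level* of a vertex by
$$\Lambda=\max\bigl(Nb,\psi(x^1),\psi(x^2)\bigr).$$

**Lemma 9** *This orientation is an AUSO, and $\Lambda$ does not increase along its edges.*

**Proof.** We add the timer, the latches, and the relays in this order. Each part carries an AUSO that depends only on the earlier parts, so Lemma 4 applies. An edge of the timer does not change $\Lambda$, and an edge of a latch does not increase $b$. An edge of the $j$th relay does not increase $\max(Nb,\psi(x^j))$, by Lemma 5 if the relay is on and by monotonicity if it is off. □

We sort the vertices by increasing level, breaking ties according to any AOF that induces this AUSO. Let $f(v)$ be the position of $v$ in this list. By Lemma 9, $f$ decreases along all edges, so it is an AOF.

**Proof of Theorem 1.** We first relate ranks to levels. Call a vertex *typical* if no block of a latch is heavy and both relays are light. The fraction of atypical vertices is at most $w^2n^{-6}+e^{-\Omega(n)}\le n^{-2}$. We have $\Lambda\ge Ny$ everywhere, with equality at typical vertices. Hence for every integer $q<2^w$,
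$$\Lambda(v)\ge Nq\ \Longrightarrow\ r(v)\ge q2^{-w}-n^{-2},\qquad\quad \Lambda(v)\le Nq\ \Longrightarrow\ r(v)\le(q+1)2^{-w}. \tag{2}$$

Let $Y$ be the value of $y$ at $v_0$; it is uniform in $\{0,\dots,2^w-1\}$. Suppose that a random number $Y'$ arises from $Y$ by changing some binary digits to 0. Suppose also that, conditionally on any value of $Y$, the $i$th most significant digit is changed with probability at most $p_i$. We claim that
$$G_f(t,\delta)\le\frac3n+\sum_{i=1}^w2^{1-i}p_i+\Pr[\Lambda(v_t)<N(Y'-1)]. \tag{3}$$

Indeed, let $q=\lfloor2^w(\delta+n^{-2})\rfloor+1$. If $\Lambda(v_t)\ge N(Y'-1)$ and $r(v_t)\le\delta$, then $Y'\le q$ by (2). We have $\Pr[Y\le q]\le\delta+n^{-2}+2/n$. The event that $Y>q$ and the two numbers first differ in the $i$th digit has probability at most $2^{-i}$. On this event, $Y'\le q$ requires a change in one of the first $i$ digits. So
$$\Pr[Y'\le q<Y]\le\sum_i2^{-i}(p_1+\dots+p_i)\le\sum_i2^{1-i}p_i.$$
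Since $G_f(t,\delta)=\Pr[r(v_t)\le\delta]-\Pr[r(v_0)\le\delta]$ and $\Pr[r(v_0)\le\delta]\ge\delta-2^{-n}$, we obtain (3).

*Short walks.* Let $1\le t\le\sqrt{n\ln n}$, and let $Y'$ be the value of $y$ at $v_t$. Then the last term of (3) is 0. With probability $1-e^{-\Omega(n)}$, independently of $Y$, the timer starts with at least $n/9$ ones. In that case the outdegree is at least $n/10$ during the first $t$ steps. So we can take $p_i=11t/n$, and (3) gives $G_f(t,\delta)=O(t/n)$.

*Long walks.* We use continuous time, and we let $Y'$ arise from $Y$ by changing the digits with early indices to 0. So we can take $p_i=24i\sigma$. Consider the following events:

1. The start is typical and the clocks of both relays are regular.
2. The implication in Lemma 6 holds for every latch.
3. The second relay is switched on at a time $\theta\in(4,5]$.
4. At most one index is early.

The first two fail with probability $O(n^{-2})$. At time $\tau$ the coordinates of the timer equal 1 independently with probability $\frac12e^{-\tau}$, and $\frac12e^{-5}<\frac1{200}<\frac12e^{-4}$. So the third event fails with probability $e^{-\Omega(n)}$. Once on, the second relay stays on. Indices are early independently, so the fourth event fails with probability at most $(\sum_ip_i)^2=O((\ln n)^5/n)$.

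Suppose that all four events occur. At time 0 we have $b=Y$. If $i$ is not early, then $b_i$ is constant during $[0,8]$: an output 0 cannot increase, and an output 1 is kept by Lemma 6. So during $[0,8]$ we have $b\ge Y'$, and $b$ changes at most once. Thus $b$ is constant on at least one of the disjoint intervals $[0,3]$ and $[\theta,\theta+3]$. Proposition 7, applied to the corresponding relay, shows that $\Lambda\ge NY'-N$ at time $T$.

It remains to pass from time to steps. Outside the sink the walk moves at rate at least 1. So the time needed to make $\lfloor T/2\rfloor$ steps or to reach the sink is stochastically dominated by a sum of $\lfloor T/2\rfloor$ independent exponential variables of mean 1. By Chebyshev's inequality it exceeds $T$ with probability at most $2/T$. As the level never increases, with probability $1-O((\ln n)^5/n)$ the start is typical and
$$\Lambda(v_t)\ge N(Y'-1)\qquad\text{for all } t\le T/2. \tag{4}$$
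Now (3) gives $G_f(t,\delta)=O(\sigma)$ for all $t\le T/2$. Since $T/2\ge2^{cn}$ for $c=10^{-7}$, part (i) is proved.

Finally, with probability $1-O(w^2\sigma)$ the start is typical, (4) holds, and no index is early. Then $Y'=Y$, and (2) gives $r(v_0)-r(v_t)\le2\cdot2^{-w}+n^{-2}\le3/n$ for all $t\le T/2$. This is part (ii). □

## 5 Some progress is unavoidable

Here we prove Theorem 2. This section is independent of the construction and of its notation. We write $\mu$ for the uniform measure on the cube. For a function $g$ on the cube, $\mathbf Eg$ and $\|g\|_p$ are taken with respect to $\mu$.

Fix an AUSO. The *lazy walk* $u_0,u_1,\dots$ starts at a uniformly random vertex. In each step it picks one of the $n$ incident edges uniformly at random and follows it if it is outgoing.

**Proposition 10** *Let $D$ be a set of vertices that no edge leaves, with $\frac14\le\mu(D)\le\frac34$, and let $\gamma(t)=\Pr[u_t\in D]-\mu(D)$. Then $\gamma(t)\ge\varepsilon(n,t)/80$ for all $t\ge1$.*

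In $t$ steps the lazy walk makes at most $t$ steps of RANDOM EDGE. So for $D=\{v:r(v)\le\delta\}$ we have $G_f(t,\delta)\ge\gamma(t)$, and Theorem 2 follows from the proposition.

Let
$$A_i=\{v\notin D: v+e_i\in D\},\qquad I_i=\mu(A_i),\qquad h=\sum_{i=1}^n\mathbf 1_{A_i},$$
and let $\rho_j(v)=2^n\Pr[u_j=v]$. All edges between $D$ and its complement are directed into $D$, so
$$\gamma(t)=\frac1n\sum_{j=0}^{t-1}\mathbf E[\rho_jh]. \tag{5}$$

The plan is as follows. We first show that the walk cannot concentrate on a small set quickly. If the boundary of $D$ is large, this already makes the first $\sqrt n$ terms of (5) sufficient. If the boundary is small, then a few of the sets $A_i$ have large total measure. These sets have small boundaries themselves, and the walk needs $\Omega(\sqrt{n\log n})$ steps to get out of them.

**Lemma 11** *For all $p\ge2$ and $t\ge0$ we have $\|\rho_t\|_p\le e^{pt^2/2n}$.*

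**Proof.** We have $\rho_{j+1}=H\rho_j$, where
$$Hg(v)=\frac1n\sum_{i\text{ incoming at }v}\bigl(g(v)+g(v+e_i)\bigr).$$
Every edge is incoming at exactly one endpoint, so $\mathbf EHg=\mathbf Eg$. Let $a=H1$, which is $2/n$ times the indegree. Since the indegree is binomial, $a-1$ is distributed as the average of $n$ independent random signs. Hence for $\lambda\ge0$,
$$\mathbf Ea^\lambda\le\mathbf Ee^{\lambda(a-1)}=\cosh^n(\lambda/n)\le e^{\lambda^2/2n}. \tag{6}$$

As in proofs of hypercontractivity, we let the exponent vary with time. Let $t\ge1$ and $\eta=1/(pt)$. For $g\ge0$ and $0<\beta<1$, Hölder's inequality gives $Hg\le a^{1-\beta}(H(g^{1/\beta}))^\beta$ at every vertex. We raise this to the power $1/(\beta+\eta)$ and apply Hölder's inequality again, with exponents $(\beta+\eta)/\eta$ and $(\beta+\eta)/\beta$. Together with (6), this yields
$$\|Hg\|_{1/(\beta+\eta)}\le\bigl(\mathbf Ea^{(1-\beta)/\eta}\bigr)^\eta\bigl(\mathbf EH(g^{1/\beta})\bigr)^\beta\le e^{1/(2n\eta)}\|g\|_{1/\beta}.$$
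Also $\|\rho_1\|_{1/\eta}=\|a\|_{1/\eta}\le e^{1/(2n\eta)}$ by (6). By induction, $\|\rho_j\|_{1/(j\eta)}\le e^{j/(2n\eta)}$ for $1\le j\le t$. The case $j=t$ is the lemma. □

We measure the boundary of $D$ by
$$M=\max_{1\le k\le n}\ k\,\mu(h\ge k)^{3/2}.$$
Thus $\mu(h\ge x)\le(M/x)^{2/3}$ for all $x>0$. Integrating this bound gives $\mathbf Eh^\alpha\le\frac2{2-3\alpha}M^\alpha$ for $0<\alpha<\frac23$, and summing it over $x=1,\dots,n$ bounds $\mathbf Eh$. In particular,
$$\mathbf E\sqrt h\le4\sqrt M,\qquad\mathbf Eh^{3/5}\le10M^{3/5},\qquad\mathbf Eh\le3M^{2/3}n^{1/3}. \tag{7}$$

**Lemma 12** *If $M\le\sqrt{\ln n}$, then there is a set $J$ of at most $n^{1/50}$ coordinates with $\sum_{i\in J}I_i\ge\frac13$.*

This is a variant of Friedgut's junta theorem [5] and of its extension to fractional moments by Eldan, Kindler, Lifshitz, and Minzer [4]. Inequality (8) below, which extends one of Talagrand [18], appears in [4] up to the constant. Since $h$ sees the boundary from one side only, we include a proof. It uses the standard semigroup method (cf. [3]) and then follows Friedgut's argument.

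**Proof.** Let $\chi=\mathbf 1_D$, with Fourier expansion $\chi(v)=\sum_S\hat\chi(S)(-1)^{|v\cap S|}$. Then
$$\sum_{S\ne\emptyset}\hat\chi(S)^2=\mu(D)(1-\mu(D))\ge\tfrac3{16}.$$
Let $\partial_ig(v)=\frac12(g(v)-g(v+e_i))$. This operator keeps exactly the Fourier terms with $i\in S$. The function $|\partial_i\chi|$ equals $\frac12$ on a set of measure $2I_i$ and vanishes elsewhere, so $\sum_{S\ni i}\hat\chi(S)^2=I_i/2$.

For $0<\lambda<1$ let $U_\lambda$ be the noise operator, which multiplies the coefficient of $S$ by $\lambda^{|S|}$. Let $z$ be a random vertex for which the signs $\xi_i=(-1)^{z_i}$ are independent with mean $\lambda$. For every $g$ and $v$ we have
$$\partial_iU_\lambda g(v)=\frac{\lambda}{1-\lambda^2}\,\mathbf E_z\bigl[g(v+z)(\xi_i-\lambda)\bigr],$$
as one checks on characters. The variables $(\xi_i-\lambda)/\sqrt{1-\lambda^2}$ are orthonormal with mean 0, and $\chi(v+z)$ has variance at most $\frac14$. So Bessel's inequality gives $\sum_i(\partial_iU_\lambda\chi(v))^2\le\lambda^2/(4(1-\lambda^2))$.

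The product $\partial_i\chi\cdot\partial_iU_\lambda\chi$ has the same value at both ends of an edge in direction $i$, and it vanishes unless exactly one end lies in $D$. We count each such edge twice at its end outside $D$ and apply the Cauchy–Schwarz inequality there:
$$\sum_S|S|\lambda^{|S|}\hat\chi(S)^2=\sum_i\mathbf E[\partial_i\chi\cdot\partial_iU_\lambda\chi]\le\frac{\lambda\,\mathbf E\sqrt h}{2\sqrt{1-\lambda^2}}\le\frac{\lambda\,\mathbf E\sqrt h}{2\sqrt{1-\lambda}}.$$
We divide by $\lambda$ and integrate over $\lambda\in(1-1/d,1)$. Since $1-(1-1/d)^{|S|}\ge\frac12$ for $|S|\ge d$, we get
$$\sum_{|S|\ge d}\hat\chi(S)^2\le\frac{2\,\mathbf E\sqrt h}{\sqrt d}. \tag{8}$$
Let $d=\lceil(\ln n)^{3/4}\rceil$. By (7), the right-hand side of (8) is $o(1)$.

The vector $(I_1,\dots,I_n)$ is the average of the vectors $(\mathbf 1_{A_i}(v))_{i}$, whose $\ell_{5/3}$-norms are $h(v)^{3/5}$. So the triangle inequality and (7) give $\sum_iI_i^{5/3}\le47M$. Let $J=\{i:I_i\ge n^{-1/100}\}$. Then $|J|\le47Mn^{1/60}\le n^{1/50}$.

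The Bonami–Beckner inequality states that $\|U_\lambda g\|_2\le\|g\|_{1+\lambda^2}$; see [15, Chapter 9]. For $g=\partial_i\chi$ and $\lambda^2=\frac1{11}$ it gives
$$\sum_{S\ni i}11^{-|S|}\hat\chi(S)^2\le\tfrac14(2I_i)^{11/6}\le I_i^{11/6}.$$
Therefore
$$\sum_{S\not\subseteq J,\ |S|<d}\hat\chi(S)^2\le11^d\sum_{i\notin J}I_i^{11/6}\le11^d\cdot47Mn^{-1/600}=o(1).$$
Together with (8), this shows that
$$\frac12\sum_{i\in J}I_i\ge\sum_{\emptyset\ne S\subseteq J}\hat\chi(S)^2\ge\frac3{16}-o(1)\ge\frac16.\qquad\square$$

**Proof of Proposition 10.** First suppose that $M>\sqrt{\ln n}$. Let $k$ attain the maximum in the definition of $M$, and let $q=\mu(h\ge k)$. For $j\le\sqrt{nq}/4$, Lemma 11 gives
$$\|\rho_j-1\|_2^2=\|\rho_j\|_2^2-1\le e^{q/8}-1\le q/4.$$
By the Cauchy–Schwarz inequality, $\Pr[h(u_j)\ge k]\ge q-\sqrt{q/4}\sqrt q=q/2$ for these $j$. So (5) yields
$$\gamma(t)\ge\frac{kq}{2n}\min\Bigl(t,\frac{\sqrt{nq}}4\Bigr)\ge\frac M{8n}\min(t,\sqrt n)\ge\frac{\varepsilon(n,t)}8.$$

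Now suppose that $M\le\sqrt{\ln n}$. For $v\in A_i$ let $g_i(v)$ be the number of neighbors of $v$ outside $A_i$, and let $g_i(v)=0$ for $v\notin A_i$. If an edge has exactly one end in $A_i$, then either this edge or its translate by $e_i$ has exactly one end in $D$. Hence $\mathbf Eg_i\le2\mathbf Eh\le n^{1/3+o(1)}$ by (7). Since $g_i\le n$, we get
$$\|g_i\|_{20/19}\le n^{1/20}(\mathbf Eg_i)^{19/20}\le n^{11/30+o(1)}.$$

Let $t_1=\sqrt{n\ln n}/20$. For $j\le t_1$, Lemma 11 gives $\|\rho_j\|_{20}\le n^{1/40}$. By Hölder's inequality,
$$\Pr[u_j\in A_i,\ u_{j+1}\notin A_i]\le\frac1n\mathbf E[\rho_jg_i]\le n^{-1+1/40+11/30+o(1)}.$$
The sum of these probabilities over all $j\le t_1$ is at most $n^{-13/120+o(1)}\le n^{-1/10}$. So $\Pr[u_j\in A_i]\ge I_i-n^{-1/10}$ for all $j\le t_1$. With the set $J$ from Lemma 12, we obtain for these $j$
$$\mathbf E[\rho_jh]\ge\sum_{i\in J}\Pr[u_j\in A_i]\ge\frac13-n^{1/50-1/10}\ge\frac14.$$
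By (5), $\gamma(t)\ge\min(t,t_1)/(4n)\ge\varepsilon(n,t)/80$. This proves Proposition 10, and with it Theorem 2. □
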